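\documentclass{amsart}

\usepackage{hyperref}
\usepackage{mathtools}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\rset{\mathbb{R}}
\newcommand\cL{\mathcal{L}}
\newcommand\cP{\mathcal{P}}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\ave}{\mathbb{E}}

\begin{document}

\title[A sharp lower bound for Fr\'echet barycenters]
{A Sharp Minimax Lower Bound in the Law of Large Numbers for Fr\'echet Barycenters with General Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $J$ be the transportation cost on $\cP(\rset)$ generated by a strictly convex function $g\ge0$ with $g(0)=0$. Kroshnin and Sobolevski proved, under a growth condition on~$g$, that empirical Fr\'echet barycenters converge with respect to~$J$. We find how fast this convergence can be made, in the worst case, by choosing both $g$ and the estimator. Let $R_n$ be the minimax ratio of the expected cost of estimation from $n$ observations to the Fr\'echet variance. Then $nR_n=1$ if $g$ is quadratic; $nR_n$ is bounded, with lower limit greater than~$1$, if $g$ is any other strongly convex function bounded by a multiple of~$x^2$; and $nR_n\to\infty$ otherwise.

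The constant $1$ comes from a theorem on an arbitrary set, whose cost need satisfy neither symmetry nor any triangle inequality. If the cost is finite, vanishes exactly on the diagonal, is lower semicontinuous and admits barycenters, then $\limsup nR_n\ge1$, with equality exactly when it is the squared distance of a CAT(0) space.
\end{abstract}

\maketitle

\section{Introduction}

The law of large numbers has an exact quantitative form, due to Bienaym\'e \cite{Bien}: the mean square error of the average of $n$ independent observations is the variance divided by~$n$. The square appears three times in this statement. It defines the mean, as the minimizer of the expected squared deviation; it defines the variance, as the minimal value; and it measures the error. Fr\'echet \cite{Fre} proposed to replace the square by more general measures of separation. One may then ask whether some other choice, made in all three places, gives a better law of large numbers.

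Kroshnin and Sobolevski \cite{KS} provide a family of such choices. They take the transportation cost $J$ on $\cP(\rset)$ generated by a strictly convex function $g\ge0$ with $g(0)=0$. For a random measure $\bm\mu$ with law~$P$, the \emph{Fr\'echet barycenter} $\nu^*$ minimizes $\ave J(\bm\mu,\cdot)$; for $g(x)=x^2$ this is the barycenter of Agueh and Carlier \cite{AC}. We call $V(P)=\ave J(\bm\mu,\nu^*)$ the \emph{Fr\'echet variance}. If it is finite and $g(x-y)\le A+B(g(x)+g(y))$, then the empirical barycenters satisfy $J(\overline{\bm\mu}_n,\nu^*)\to0$ almost surely \cite[Theorem~6]{KS}. To measure the speed of convergence, let $R_n(g)$ be the infimum of the numbers~$\rho$ for which some measurable map $T\colon\cP(\rset)^n\to\cP(\rset)$ satisfies
\begin{equation}\label{eq:Rg}
\ave J\bigl(T(\bm\mu_1,\dots,\bm\mu_n),\nu^*\bigr)\le\rho\,V(P)
\qquad\text{whenever }V(P)<\infty .
\end{equation}
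Here the $\bm\mu_i$ are independent with law~$P$. Since $V(P)$ is the error of a single observation, $R_n(g)$ is the best guaranteed gain from having $n$ of them.

We prove the following classification, with no growth condition on~$g$ (Theorem~\ref{thm:line}). \emph{If $g$ is quadratic, then $nR_n(g)=1$. If $g$ is any other strongly convex function bounded by a multiple of~$x^2$, then $nR_n(g)$ is bounded and $\liminf nR_n(g)>1$. For all remaining~$g$, $nR_n(g)\to\infty$.} In the first two cases the empirical barycenter attains the order $1/n$. In these lower bounds the unfavourable law may depend on~$n$. We also show that \emph{for every~$g$ there is a single law of finite variance for which $\ave J(\overline{\bm\mu}_n,\nu^*)$ is not $o(1/n)$} (Theorem~\ref{thm:fixed}).

The sharp constant has nothing to do with the line or with convexity. Take any set with at least two points, and a finite nonnegative cost that vanishes exactly on the diagonal. Assume only that finitely supported laws have barycenters and that the cost is lower semicontinuous in the sense of (A2) below. Then, with $R_n$ defined in the same way over finitely supported laws, \emph{$\limsup nR_n\ge1$, and equality holds if and only if the cost is the squared distance of a CAT(0) space} (Theorem~\ref{thm:main}). Thus symmetry, the triangle inequality, the existence of geodesics and nonpositive curvature all follow once some estimator asymptotically attains Bienaym\'e's bound.

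These results should be compared with the known upper bounds. The qualitative law of large numbers holds far beyond the line \cite{LL,Kro,Jaf}. For the quadratic cost on $\cP(\rset)$, upper and lower risk bounds are given in \cite{BGKL}. Sturm \cite[Theorem~4.7]{Stu} showed that the inductive mean satisfies Bienaym\'e's bound in every complete CAT(0) space; for the empirical barycenter see \cite{LPRS,BBS}, and for other powers of the distance see \cite{Sch}. Pennec \cite{Pen} computed how curvature changes the ratio of risk to variance for the empirical mean on a Riemannian manifold. Sturm \cite[Theorem~4.9]{Stu} also characterized CAT(0) spaces among complete metric spaces by the inequality $V(P)\le\frac12\iint d^2\,dP\,dP$, and the last step of our proof of the equality case is a version of that result. The risk bounds in these works start from a given distance with given geometric properties. We know of no earlier lower bound that is valid across costs and estimators.

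The difficulty is that an arbitrary cost has no derivative to which the Cram\'er--Rao inequality could be applied, and it may be very small near the diagonal. We work instead with the Fr\'echet variance as a function of the weights. Adding an atom \emph{at the value of the estimator} changes the variance by at most a multiple of the estimation error. This compares the second derivatives of the variance for $k$ points with those for $k+1$ points. Iterating the comparison gives a differential inequality for the generator of the Wright--Fisher diffusion, whose first eigenvalue supplies the constant~$1$. The statistical tools, namely two-point testing and local Gaussian approximation, are those of Le Cam \cite{LeC}.

Section~\ref{sec:basic} fixes the setting and records two testing lemmas. Section~\ref{sec:reg} shows that a rate of order $1/n$ forces some regularity of the variance, and Section~\ref{sec:ineq} proves the differential inequality. The general theorem is deduced in Section~\ref{sec:main}. Sections \ref{sec:line} and~\ref{sec:fixed} treat measures on the line. A maximum principle needed in Section~\ref{sec:main} is proved in the Appendix.

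\section{Basic facts on barycenters and their estimators}\label{sec:basic}

Let $S$ be a set with at least two points, and let $c\colon S\times S\to[0,\infty)$ satisfy $c(x,y)=0$ iff $x=y$. For a nonzero, nonnegative, finitely supported measure $w=\sum_iw_i\delta_{x_i}$, of mass $|w|=\sum_iw_i$, put
\[
V(w):=\inf_{z\in S}\sum_iw_i\,c(x_i,z).
\]
We make two assumptions.
\begin{itemize}
\item[(A1)] The infimum is always attained.
\item[(A2)] If $c(x,z_j)\to0$, then $\liminf_jc(y,z_j)\ge c(y,x)$ for every $y\in S$.
\end{itemize}
They hold for $c(x,y)=g(x-y)$ on~$\rset$. They also hold for a continuous cost on a compact metric space~$M$, and hence for the transportation cost that it generates on $\cP(M)$.

For each probability measure fix a minimizer $\bary(P)$ in an arbitrary way, and put $\bary(w):=\bary(w/|w|)$. When points $x_1,\dots,x_k$ are fixed, \emph{repetitions being allowed}, we regard $V$ and $\bary$ as functions of the weights. The function $V$ is concave, homogeneous of degree one, and nondecreasing in each weight. The vector $(c(x_i,\bary(w)))_i$ is a supergradient of $V$ at~$w$.

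\begin{definition}
A number $\rho$ is \emph{admissible} for the sample size~$n$ if there is a map $T\colon S^n\to S$ such that
\begin{equation}\label{eq:adm}
\ave c\bigl(T(\bm X_1,\dots,\bm X_n),\bary(P)\bigr)\le\rho\,V(P)
\end{equation}
for every finitely supported law~$P$, the $\bm X_i$ being independent with law~$P$. The infimum of the admissible numbers is denoted by $R_n=R_n(S,c)$.
\end{definition}

The estimator $T=\bm X_1$ shows that $R_n\le1$. Given $x_1,\dots,x_k$, we encode a sample by its labels $\omega\in\{1,\dots,k\}^n$. We write $T(\omega)$ for the estimate and $p^\omega=\prod_jp_{\omega_j}$ for the probability of~$\omega$. The Hellinger distance between probability vectors is given by $H(p,q)^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.

\begin{lemma}\label{lm:two}
If $\rho$ is admissible for~$n$ and $H(p,q)^2\le1/(2n)$, then some $z\in S$ satisfies
\[
c(z,\bary(p))+c(z,\bary(q))\le4\rho\,(V(p)+V(q)).
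\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
2\sum_\omega\min(p^\omega,q^\omega)\ge\Bigl(\sum_\omega\sqrt{p^\omega q^\omega}\Bigr)^2
=\bigl(1-\tfrac12H(p,q)^2\bigr)^{2n}\ge\tfrac12 .
\]
Add the inequalities \eqref{eq:adm} for $p$ and~$q$, replace both weights by $\min(p^\omega,q^\omega)$, and take the best of the points $z=T(\omega)$.
\end{proof}

\begin{lemma}\label{lm:rare}
If $\rho$ is admissible for~$n$ and $w=\delta_x+t\delta_y$ with $t>0$, then
\[
c(x,\bary(w))\le e^{nt}\rho\,V(w).
\]
\end{lemma}

\begin{proof}
For $P=\delta_x$, \eqref{eq:adm} gives $T(x,\dots,x)=x$. Under $P=w/(1+t)$ this sample has probability at least $(1+t)^{-n}\ge e^{-nt}$, and $V(P)\le V(w)$.
\end{proof}

\section{Regularity of the Fr\'echet variance}\label{sec:reg}

In this section and the next we assume that $nR_n$ is bounded. Fix $C_0\ge1$ such that $C_0/n$ is admissible for every~$n$. In this section $C$ denotes constants depending only on~$C_0$. Put $d:=\sqrt c$; we do not yet know that this is a distance.

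\begin{lemma}\label{lm:triangle}
For all $x,y,z\in S$,
\begin{gather}
\lim_{t\downarrow0}V(\delta_x+t\delta_y)/t=c(y,x),\label{eq:slope}\\
|d(y,x)-d(y,z)|\le C\,d(x,z).\label{eq:triangle}
\end{gather}
\end{lemma}

\begin{proof}
Let $W(t)=V(\delta_x+t\delta_y)$ and $z_t=\bary(\delta_x+t\delta_y)$. Then
\[
c(x,z_t)+t\,c(y,z_t)=W(t)\le t\,c(y,x).
\]
Hence $c(x,z_t)\to0$ as $t\to0$, and (A2) gives \eqref{eq:slope}.

Put $L=e^2C_0$. We have $c(x,z_t)\le LtW(t)\le Lt^2c(y,x)$ for all $t>0$. For $t\le1$ this is Lemma~\ref{lm:rare} with $n=\lceil1/t\rceil$, and for $t>1$ it follows from $c(x,z_t)\le W(t)$. The function $W$ is concave, with $W'(t)=c(y,z_t)$ a.e., so
\[
(W(t)/t)'=-c(x,z_t)/t^2\ge-L\,c(y,x)\quad\text{a.e.}
\]
Integrating and using \eqref{eq:slope}, we get for all $z$ and all $t>0$
\[
(1-Lt)\,c(y,x)\le W(t)/t\le c(x,z)/t+c(y,z).
\]
Optimization in $t$ yields $c(y,x)-c(y,z)\le2\sqrt L\,d(y,x)\,d(x,z)$, and therefore
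\[
d(y,x)-d(y,z)\le2\sqrt L\,d(x,z).
\]
The case $y=z$ reads $d(z,x)\le2\sqrt L\,d(x,z)$. Exchanging $x$ and $z$ in the last display now gives $d(y,z)-d(y,x)\le4L\,d(x,z)$.
\end{proof}

Let $p\ne q$ be probability vectors with $H(p,q)\le1/2$. Apply Lemma~\ref{lm:two} with $n=\lfloor1/(2H^2)\rfloor\ge1/(4H^2)$, and then \eqref{eq:triangle} twice. This gives
\begin{equation}\label{eq:lip}
|d(y,\bary(p))-d(y,\bary(q))|\le C\,H(p,q)\sqrt{V(p)+V(q)},\qquad y\in S.
\end{equation}
Define
\[
\cL V(w):=|w|\sum_{i=1}^kw_i\,\partial_i^2V(w).
\]
Like $V$, this function is homogeneous of degree one.

\begin{lemma}\label{lm:apriori}
For any $x_1,\dots,x_k$, the function $V$ is of class $C^{1,1}_{\mathrm{loc}}$ on $(0,\infty)^k$, and $-\cL V\le C\sqrt k\,V$ a.e.
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, the functions $f_i(w)=d(x_i,\bary(w))$ are locally Lipschitz on $(0,\infty)^k$. Thus $(f_i^2)_i$ is a continuous supergradient of~$V$, so $\partial_iV=f_i^2$ and $V\in C^{1,1}_{\mathrm{loc}}$.

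By homogeneity it suffices to prove the inequality at a probability vector $p$ where all $f_i$ are differentiable. Since
\[
H\Bigl(p,\frac{p+se_i}{1+s}\Bigr)^2=\frac{s^2}4\Bigl(\frac1{p_i}-1\Bigr)+o(s^2),
\]
\eqref{eq:lip} gives $|\partial_if_i(p)|\le C\sqrt{V(p)/p_i}$. As $\sum_ip_if_i^2=V$, we obtain
\[
-\cL V=-2\sum_ip_if_i\,\partial_if_i\le C\sqrt V\sum_i\sqrt{p_i}\,f_i\le C\sqrt k\,V.\qedhere
\]
\end{proof}

\section{A differential inequality for the Fr\'echet variance}\label{sec:ineq}

We now improve Lemma~\ref{lm:apriori} to a sharp bound that does not depend on~$k$.

Fix a probability vector $p$ with $k\ge2$ positive entries. Endow the space $E=\{h\in\rset^k\colon\sum_ih_i=0\}$ with the Euclidean norm $\|h\|^2=\sum_ih_i^2/p_i$. Its Laplacian is the constant-coefficient operator
\[
\Delta_p=\sum_ip_i\,\partial_i^2-\Bigl(\sum_ip_i\,\partial_i\Bigr)^2 .
\]
If $\nabla V$ is differentiable at~$p$, homogeneity gives
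\begin{equation}\label{eq:WF}
\Delta_pV(p)=\cL V(p).
\end{equation}
The operator $F\mapsto\Delta_pF(p)$ on the simplex is twice the Wright--Fisher generator.

Let $B_r$ be the closed ball of radius $r$ about the origin of~$E$, let $\gamma$ be the standard Gaussian density on~$E$, and put
\[
\kappa_r=\frac1{k-1}\int_{B_r}\|h\|^2\gamma(h)\,dh ,
\]
so that $\kappa_r\to1$ as $r\to\infty$. If $F$ is of class $C^{1,1}$ near $u+B_r$ and $\Delta_pF\ge a$ a.e., where $a\in\rset$, then
\begin{equation}\label{eq:mean}
\int_{B_r}\bigl(F(u+h)-F(u)\bigr)\gamma(h)\,dh\ge\frac{a\kappa_r}2 .
\end{equation}
Indeed, $F(u+h)-a\|h\|^2/(2k-2)$ is subharmonic and $\gamma$ is radial. Equality holds if $\Delta_pF=a$.

\begin{theorem}\label{thm:ineq}
Assume \textup{(A1), (A2)} and that $nR_n$ is bounded, and let $K=\liminf nR_n$. Then for any $x_1,\dots,x_k\in S$
\[
-\cL V\le2KV\quad\text{a.e. on }(0,\infty)^k .
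\]
\end{theorem}

\begin{proof}
For $k\ge2$, let $\Lambda_k$ be the least nonnegative number such that $-\cL V\le2\Lambda_kV$ a.e.\ for every choice of $k$ points. We shall show that
\begin{equation}\label{eq:rec}
\Lambda_k\le\frac{\Lambda_{k+1}}{1+\lambda}+\lambda K\qquad\text{for all }\lambda>0 .
\end{equation}
This suffices. Iteration gives $\Lambda_k\le(1+\lambda)^{-j}\Lambda_{k+j}+(1+\lambda)K$. The first term tends to zero as $j\to\infty$ by Lemma~\ref{lm:apriori}, and we then let $\lambda\to0$.

Fix $\lambda$, points $x_1,\dots,x_k$, and a positive probability vector $p$ at which $\nabla V$ is differentiable. Fix also $\epsilon>0$ and radii $r,M>0$. For $z\in S$ and $h\in E$ put
\begin{gather*}
U_z(w,s)=V\Bigl(\sum_iw_i\delta_{x_i}+s\delta_z\Bigr),\qquad p_h=p+\frac h{\sqrt n},\\
D_z(h)=n\bigl(U_z(p_h,\lambda)-V(p_h)\bigr).
\end{gather*}
For large $n$ the function $D_z$ is defined and continuous on $B_{M+r}$. Using $\bary(p_h)$ as a competitor in the definition of $U_z$, we see that
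\begin{equation}\label{eq:D}
0\le D_z(h)\le n\lambda\,c(z,\bary(p_h)).
\end{equation}

\emph{Step 1: a lower bound on averages of $D_z$.} Put
\[
a=\frac{2(1+\epsilon)\Lambda_{k+1}(V(p)+\epsilon)}{1+\lambda},\qquad
\Theta=\frac{\kappa_r}2\bigl(-\cL V(p)-a\bigr)-\epsilon .
\]
We claim that for all large~$n$
\begin{equation}\label{eq:claim}
\int_{B_r}D_z(u+h)\gamma(h)\,dh\ge\Theta\qquad\text{for all }z\in S,\ u\in B_M .
\end{equation}
Uniformity in $z$ will come from monotonicity and homogeneity. If each coordinate of $(w,s)$ lies between $1-\eta$ and $1+\eta$ times that of $(p,\lambda)$, they give
\begin{equation}\label{eq:mono}
(1-\eta)U_z(p,\lambda)\le U_z(w,s)\le(1+\eta)U_z(p,\lambda).
\end{equation}

Suppose first that $U_z(p,\lambda)>V(p)+\epsilon$. By \eqref{eq:mono}, $D_z\ge n\epsilon/2$ on $B_{M+r}$ once $n$ exceeds a bound independent of~$z$. This gives \eqref{eq:claim} for large~$n$.

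Suppose now that $U_z(p,\lambda)\le V(p)+\epsilon$. All second directional derivatives of $U_z$ are nonpositive. Hence, by the definition of $\Lambda_{k+1}$ and by \eqref{eq:mono},
\[
-\Delta_pU_z\le-\sum_{i=1}^kp_i\,\partial_i^2U_z
\le\Bigl(\max_i\frac{p_i}{w_i}\Bigr)\frac{2\Lambda_{k+1}U_z(w,s)}{|w|+s}\le a
\]
a.e.\ in a neighbourhood of $(p,\lambda)$ that does not depend on~$z$. Mollifications of $U_z$ in $\rset^{k+1}$ satisfy the same bound at every point of a smaller neighbourhood. We apply \eqref{eq:mean} to them along $h\mapsto(p_h,\lambda)$ and pass to the limit. For large $n$ this gives
\[
\int_{B_r}n\bigl(U_z(p_{u+h},\lambda)-U_z(p_u,\lambda)\bigr)\gamma(h)\,dh\ge-\frac{a\kappa_r}2 .
\]
On the other hand, the second-order Taylor expansion of $V$ at~$p$ and \eqref{eq:WF} give, uniformly in $u\in B_M$,
\[
\int_{B_r}n\bigl(V(p_{u+h})-V(p_u)\bigr)\gamma(h)\,dh=\frac{\kappa_r}2\cL V(p)+o(1).
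\]
Subtracting, and using $D_z(u)\ge0$, we obtain \eqref{eq:claim}.

\emph{Step 2: substituting the estimator for~$z$.} Let $n\to\infty$ along sample sizes for which $(K+\epsilon)/n$ is admissible, with estimator~$T$. By \eqref{eq:D} and \eqref{eq:adm},
\[
\sum_\omega p_h^\omega\,D_{T(\omega)}(h)\le\lambda(K+\epsilon)V(p_h).
\]
Both sides are continuous in~$h$. Integration gives
\begin{equation}\label{eq:bayes}
\sum_\omega\int_{B_{M+r}}p_h^\omega\,D_{T(\omega)}(h)\,dh\le\lambda(K+\epsilon)(V(p)+o(1))\,|B_{M+r}| .
\end{equation}

Let $N(\omega)$ be the vector of label counts and $u(\omega)=\sqrt n\,(N(\omega)/n-p)$. The values of $u$ lie in a translate of a lattice in~$E$, of covolume $v_n\to0$, and $(1+o(1))|B_M|/v_n$ of them lie in~$B_M$. By the de Moivre--Laplace local limit theorem for the multinomial distribution,
\[
\sum_{\omega\colon u(\omega)=u}p_h^\omega=(1+o(1))\,v_n\,\gamma(h-u)
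\]
uniformly over these values $u\in B_M$ and over $h\in B_{M+r}$. All terms of this sum are equal.

Since $D_z\ge0$, we may keep in \eqref{eq:bayes} only those $\omega$ with $u(\omega)\in B_M$, and integrate only over $u(\omega)+B_r$. If $\Theta>0$, then by \eqref{eq:claim} each value of $u$ contributes at least $(1+o(1))v_n\Theta$. In the limit we get
\[
\Theta\,|B_M|\le\lambda(K+\epsilon)V(p)\,|B_{M+r}| ,
\]
which is trivially true if $\Theta\le0$. Let $M\to\infty$, then $r\to\infty$, then $\epsilon\to0$. The result is
\[
-\tfrac12\cL V(p)\le\Bigl(\frac{\Lambda_{k+1}}{1+\lambda}+\lambda K\Bigr)V(p).
\]
The points where $\nabla V$ is differentiable form a cone of full measure, so \eqref{eq:rec} follows by homogeneity.
\end{proof}

\section{The lower bound and the case of equality}\label{sec:main}

Recall that a geodesic metric space $(S,d)$ is \emph{CAT(0)} if
\begin{equation}\label{eq:cat}
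d^2(y,z_t)\le(1-t)\,d^2(y,z_0)+t\,d^2(y,z_1)-t(1-t)\,d^2(z_0,z_1)
\end{equation}
for every constant-speed geodesic $(z_t)_{0\le t\le1}$ and every $y\in S$. We do not require completeness. The following lemma is proved in the Appendix.

\begin{lemma}\label{lm:max}
Let $F$ be of class $C^{1,1}_{\mathrm{loc}}$ on the open triangle $\{p\in(0,1)^3\colon|p|=1\}$. Suppose that $\Delta_pF(p)\ge-2F(p)$ a.e., and that $F(p)\le C\min_ip_i$ for some constant~$C$. Then $F\le0$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $(S,c)$ satisfy \textup{(A1)} and \textup{(A2)}. Then
\[
\limsup_{n\to\infty}nR_n\ge1,
\]
and if $nR_n$ is bounded, then also $\liminf nR_n\ge1$. The following are equivalent:
\begin{enumerate}
\item $nR_n$ is bounded and $\liminf nR_n=1$;
\item $\sqrt c$ is a distance that makes $S$ a CAT(0) space;
\item $R_n=1/n$ for every~$n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds we may assume that $nR_n$ is bounded. Put $K=\liminf nR_n$. Take $x\ne y$ and let $v(t)=V((1-t)\delta_x+t\delta_y)$. This function is concave, vanishes at $0$ and~$1$, and is positive in between by~(A1). By \eqref{eq:slope},
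\begin{equation}\label{eq:ends}
v'(0)=c(y,x),\qquad v'(1)=-c(x,y).
\end{equation}
Lemma~\ref{lm:apriori}, Theorem~\ref{thm:ineq} and \eqref{eq:WF} show that $v\in C^{1,1}_{\mathrm{loc}}(0,1)$ and that $-t(1-t)v''\le2Kv$ a.e. Since $v'$ is bounded, two integrations by parts give
\begin{equation}\label{eq:eigen}
2\int_0^1v\,dt=\int_0^1-t(1-t)v''\,dt\le2K\int_0^1v\,dt .
\end{equation}
Thus $K\ge1$.

\emph{(1) implies (2).} If $K=1$, then \eqref{eq:eigen} forces $t(1-t)v''+2v=0$ a.e. The function $t(1-t)v'-(1-2t)v$ is therefore constant, and it tends to $0$ as $t\to0$. So $v$ is a multiple of $t(1-t)$. By \eqref{eq:ends}, $c(x,y)=c(y,x)$ and
\begin{equation}\label{eq:edge}
\min_z\bigl[(1-t)c(x,z)+t\,c(y,z)\bigr]=t(1-t)\,c(x,y).
\end{equation}
In particular $c(x,y)\le c(x,z)/t+c(y,z)/(1-t)$ for all $z$ and all $0<t<1$. Taking the infimum over $t$ gives the triangle inequality for $d=\sqrt c$.

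Next take any $x_1,x_2,x_3$, and put $c_{ij}=c(x_i,x_j)$ and $Q(p)=\sum_{i<j}p_ip_jc_{ij}$. We apply Lemma~\ref{lm:max} to $F=V-Q$. Since $\Delta_pQ(p)=-2Q(p)$, Theorem~\ref{thm:ineq} gives $\Delta_pF(p)\ge-2F(p)$ a.e. To check the other hypothesis, let $p_3$ be the smallest weight and let $z=\bary(p_1\delta_{x_1}+p_2\delta_{x_2})$. By \eqref{eq:edge}, $z$ is within distance $d(x_1,x_2)$ of $x_1$ or of~$x_2$, so $c(x_3,z)$ is bounded independently of~$p$. Moreover,
\[
V(p)\le\frac{p_1p_2}{1-p_3}\,c_{12}+p_3\,c(x_3,z)\le Q(p)+p_3\bigl(c_{12}+c(x_3,z)\bigr).
\]
Hence the lemma applies, and $V\le Q$ on the open triangle.

Take $p^s=((1-s)(1-t),(1-s)t,s)$ with $0<s,t<1$. By \eqref{eq:edge},
\[
(1-s)t(1-t)c_{12}+s\,c(x_3,\bary(p^s))\le V(p^s)\le Q(p^s),
\]
which rearranges to
\[
c(x_3,\bary(p^s))\le(1-s)\bigl[(1-t)c_{13}+t\,c_{23}-t(1-t)c_{12}\bigr].
\]
Let $s\to0$ and use \eqref{eq:lip}. We find that the points $z_t=\bary((1-t)\delta_{x_1}+t\delta_{x_2})$ satisfy \eqref{eq:cat} for every $y=x_3$.

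Write $D=d(x_1,x_2)$. The choices $y=x_1$ and $y=x_2$ give $d(x_1,z_t)\le tD$ and $d(x_2,z_t)\le(1-t)D$. For any $y$ with $d(x_1,y)\le sD$ and $d(x_2,y)\le(1-s)D$, \eqref{eq:cat} gives $d(y,z_t)\le|s-t|D$. Thus $(z_t)$ is a geodesic from $x_1$ to~$x_2$, and it is the only one. This proves~(2).

\emph{(2) implies (3).} Here both bounds are known. The completion of $S$ is a CAT(0) space \cite[Corollary~II.3.11]{BH}. In it $S$ is convex, and finitely supported laws on $S$ have the same barycenters, by density. Let $T_1=\bm X_1$, and let $T_{j+1}$ be the point at parameter $1/(j+1)$ on the geodesic from $T_j$ to $\bm X_{j+1}$. Then $T_n\in S$, and $\ave d^2(T_n,\bary(P))\le V(P)/n$ by \cite[Theorem~4.7 and its proof]{Stu}. So $R_n\le1/n$.

The reverse bound reduces to the classical one for a Bernoulli parameter \cite[Chapter~5]{LC}. Let $T$ satisfy \eqref{eq:adm}, take $x\ne y$, and put $\hat t=d(x,T)/d(x,y)$. The barycenter of $(1-t)\delta_x+t\delta_y$ is at distance $t\,d(x,y)$ from~$x$. Hence under this law $\ave(\hat t-t)^2\le\rho\,t(1-t)$. Divide by $t(1-t)$ and integrate over $(0,1)$. A sample with $j$ copies of $y$ contributes $\int_0^1(\hat t-t)^2t^{j-1}(1-t)^{n-j-1}dt$, which is smallest for $\hat t=j/n$. With this choice the total is $1/n$, so $\rho\ge1/n$.

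Finally, (3) trivially implies~(1).
\end{proof}

\begin{remark}
Assumption (A2) cannot be omitted from the equality case. On $[0,1]$ put $c(x,y)=(x-y)^2$ for $y>0$ and $c(x,0)=2x^2$. Barycenters, variances and $R_n$ are the same as for the quadratic cost, but $c$ is not symmetric.
\end{remark}

\section{Convex cost functions on~$\rset$}\label{sec:line}

From now on $g\colon\rset\to[0,\infty)$ is strictly convex with $g(0)=0$. The transportation cost is expressed through quantile functions by
\[
J(\mu,\nu)=\int_0^1g\bigl(F_\mu^{-1}(t)-F_\nu^{-1}(t)\bigr)\,dt .
\]
By \cite[Theorems 1 and~3]{KS}, if $V(P)<\infty$, then the barycenter is unique and
\begin{equation}\label{eq:quantile}
F_{\nu^*}^{-1}(t)=\arg\min_{y\in\rset}\ave g\bigl(F_{\bm\mu}^{-1}(t)-y\bigr)\quad\text{for a.e. }t .
\end{equation}
The same formula, with the sample average, gives $\overline{\bm\mu}_n$.

Let $r_n:=R_n(\rset,c)$ for $c(x,y)=g(x-y)$. Then
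\begin{equation}\label{eq:reduction}
R_n(g)\ge r_n .
\end{equation}
To see this, apply \eqref{eq:Rg} to $\bm\mu=\delta_{\bm X}$, where $\bm X$ takes finitely many values. Its barycenter is $\delta_b$, where $b$ is the barycenter of~$\bm X$, and the two variances agree. Every tuple of points has positive probability under some such law, and $g$ grows at least linearly. Hence each measure $T(\delta_{x_1},\dots,\delta_{x_n})$ has a finite mean~$m$. By Jensen's inequality $g(m-b)\le J(T,\delta_b)$, so $m$ satisfies \eqref{eq:adm}.

Define $\ell_\pm(v)\ge0$ by $g(\pm\ell_\pm(v))=v$, and let $\ell=\ell_++\ell_-$ be the length of the interval $\{g\le v\}$. These functions are continuous, concave and increasing, and they vanish at~$0$. In particular $\ell(av)\le a\ell(v)$ for $a\ge1$. We write $g'(x)$ for an arbitrary subgradient, so that
\[
g(x)\le xg'(x)\le g(2x).
\]
If $s$ and $r$ are nonzero and have opposite signs, then
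\begin{equation}\label{eq:balance}
\bary(\delta_s+\tau\delta_r)=0\qquad\text{for }\tau=|g'(s)/g'(r)| .
\end{equation}

\begin{lemma}\label{lm:scales}
Let $K/n$ be admissible for $(\rset,c)$ and the sample size~$n$, where $0<K\le n/6$. Let $v>0$.

\textup{(1)} Let $P_\alpha=\cos^2\!\alpha\;\delta_x+\sin^2\!\alpha\;\delta_y$. If $V(P_\alpha)\le v$ for $\alpha\in[\alpha_0,\alpha_1]\subset[0,\pi/2]$, then
\begin{equation}\label{eq:chain}
|\bary(P_{\alpha_1})-\bary(P_{\alpha_0})|\le\bigl\lceil\sqrt{2n}\,(\alpha_1-\alpha_0)\bigr\rceil\,\ell(8Kv/n).
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
\ell(v)\le4\sqrt n\,\ell(8Kv/n).
\end{equation}

\textup{(2)} If $s$ and $r$ have opposite signs, $g(r)=v$ and $g(s)=6Kv/n^2$, then
\begin{equation}\label{eq:slopes}
|g'(r)|<n\,|g'(s)| .
\end{equation}
Consequently,
\begin{equation}\label{eq:lower}
\ell(6Kv/n^2)\le6K\ell(v)/n .
\end{equation}
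\end{lemma}

\begin{proof}
(1) We have $H(P_\alpha,P_\beta)\le|\alpha-\beta|$. If $\alpha,\beta\in[\alpha_0,\alpha_1]$ differ by at most $1/\sqrt{2n}$, Lemma~\ref{lm:two} gives $z$ such that both $z-\bary(P_\alpha)$ and $z-\bary(P_\beta)$ lie in $\{g\le8Kv/n\}$. Summing over a partition proves \eqref{eq:chain}. For \eqref{eq:upper}, take $x=-\ell_-(v)$, $y=\ell_+(v)$ and $[\alpha_0,\alpha_1]=[0,\pi/2]$.

(2) If $\tau=|g'(s)/g'(r)|\le1/n$, then \eqref{eq:balance} and Lemma~\ref{lm:rare} give
\[
g(s)\le\frac{eK}n\Bigl(g(s)+\frac vn\Bigr)\le\frac e3\,g(s),
\]
which is impossible. This proves \eqref{eq:slopes}. For all but countably many~$v$ it says that $\ell_\mp'(6Kv/n^2)<n\,\ell_\pm'(v)$. Integrate from $0$ to~$v$ and add the two inequalities.
\end{proof}

Consider the condition
\begin{equation}\label{eq:Q}\tag{Q}
g(x)-a_0x^2\text{ is convex and }g(x)\le A_0x^2\text{ on }\rset,\text{ for some }a_0,A_0>0 .
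\end{equation}

\begin{lemma}\label{lm:necessary}
If $\liminf nr_n<\infty$, then $g$ satisfies \eqref{eq:Q}.
\end{lemma}

\begin{proof}
Choose $K\ge1$ and an infinite set $\mathcal N$ of sample sizes $n\ge6K$ for which $K/n$ is admissible. Constants $C$ now depend only on $K$ and~$g$. By \eqref{eq:upper}, used at $v$ and at $v/n$, and by \eqref{eq:lower},
\begin{equation}\label{eq:period}
\ell(v)/C\le\sqrt n\,\ell(v/n)\le C\ell(v),\qquad v>0,\ n\in\mathcal N .
\end{equation}
Let $n\to\infty$ along $\mathcal N$ in \eqref{eq:chain}, and put $\tan^2\alpha_j=\tau_j$. Since $V$ is monotone in the weights, we obtain for $0\le\tau_0\le\tau_1$
\begin{equation}\label{eq:E}
|\bary(\delta_x+\tau_1\delta_y)-\bary(\delta_x+\tau_0\delta_y)|
\le C(\sqrt{\tau_1}-\sqrt{\tau_0})\,\ell\bigl(V(\delta_x+\tau_1\delta_y)\bigr).
\end{equation}
In the situation of \eqref{eq:balance}, the case $\tau_0=0$ reads
\begin{equation}\label{eq:F}
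|s|\le C\sqrt\tau\,\ell\bigl(g(s)+\tau g(r)\bigr).
\end{equation}

\emph{Step 1: the function $\phi(v)=\ell(v)/\sqrt v$ is bounded away from $0$ and~$\infty$.} Let $0<u\le v$. Choose $s$ with $g(2s)=u$ and $|s|\ge\ell(u)/4$, and $r$ of the opposite sign with $g(r)=v$. Then $|g'(s)|\le4u/\ell(u)$ and $|g'(r)|\ge v/\ell(v)$. Hence $\tau\le4w/v$, where
\[
w:=u\,\frac{\ell(v)}{\ell(u)}=\sqrt{uv}\;\frac{\phi(v)}{\phi(u)} .
\]
Since $\ell$ is increasing and concave, $u\le w\le v$. Thus $g(s)+\tau g(r)\le5w$, and \eqref{eq:F} gives $\ell(u)\le C\sqrt{w/v}\,\ell(w)$. Equivalently,
\[
\phi(u)^2\le C\,\phi(v)\,\phi(w).
\]
Given $0<v_0\le v$, let $u$ maximize $\phi$ on $[v_0,v]$. Then $\phi(w)\le\phi(u)$, so
\[
\phi(v_0)\le\phi(u)\le C\phi(v).
\]
For the opposite bound take $n\in\mathcal N$ with $v/n\le v_0$. Then $\phi(v)\le C\phi(v/n)$ by \eqref{eq:period}, and $\phi(v/n)\le C\phi(v_0)$ by what was just proved.

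\emph{Step 2: the ratio $g'(x)/x$ is bounded away from $0$ and~$\infty$.} By Step~1, $|x|\le\ell(g(x))\le C\sqrt{g(x)}$. So $g'(x)/x\ge g(x)/x^2\ge1/C$. Next, for any $s,r$ of opposite signs, \eqref{eq:F} now gives
\[
s^2\le C\tau\bigl(sg'(s)+\tau rg'(r)\bigr)=C\,\frac{g'(s)^2}{|g'(r)|}\,(|s|+|r|).
\]
If $|s|\le|r|$, this yields
\begin{equation}\label{eq:flip}
g'(r)/r\le C\,(g'(s)/s)^2 .
\end{equation}
The points $s$ chosen in Step~1 satisfy $g'(s)/s\le16u/\ell(u)^2\le C$, and they tend to~$0$ with~$u$. Take a sequence of them that tends to $0$ and has constant sign. By \eqref{eq:flip}, $g'(r)/r$ is bounded on the opposite half-line. By \eqref{eq:flip} with $s=-r$, it is then bounded on the other half-line too. In particular $g(x)\le Cx^2$.

\emph{Step 3: strong convexity.} Let $0<u_0<u_1$ and $y>2u_1$, and put $\tau_j=|g'(-u_j)|/g'(y-u_j)$. Then $\tau_0<\tau_1$ and $\bary(\delta_0+\tau_j\delta_y)=u_j$. Also $V(\delta_0+\tau_1\delta_y)\le\tau_1g(y)\le C\tau_1y^2$. By \eqref{eq:E} and Step~1, $u_1-u_0\le Cy(\tau_1-\tau_0)$. As $y\le Cg'(y-u_1)$ by Step~2,
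\[
u_1-u_0\le C\Bigl(|g'(-u_1)|-|g'(-u_0)|\,\frac{g'(y-u_1)}{g'(y-u_0)}\Bigr).
\]
The last ratio has upper limit $1$ as $y\to\infty$, for otherwise $g'$ would grow exponentially. Hence $u_1-u_0\le C(g'(-u_0)-g'(-u_1))$. The reflected argument applies on the positive half-line. Thus $g'(x)-x/C$ is nondecreasing on~$\rset$.
\end{proof}

\begin{theorem}\label{thm:line}
Let $g\colon\rset\to[0,\infty)$ be strictly convex with $g(0)=0$. Then $R_n(g)\ge1/(100n)$ for every~$n$. Moreover:
\begin{enumerate}
\item if $g$ is a multiple of $x^2$, then $nR_n(g)=1$ for every~$n$;
\item if $g$ satisfies \eqref{eq:Q} and is not a multiple of~$x^2$, then
\[
1<\liminf_{n\to\infty}nR_n(g)\le\sup_nnR_n(g)<\infty;
\]
\item if $g$ does not satisfy \eqref{eq:Q}, then $nR_n(g)\to\infty$.
\end{enumerate}
The upper bounds in \textup{(1)} and \textup{(2)} hold for the empirical Fr\'echet barycenter.
\end{theorem}

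\begin{proof}
Suppose that $K/n$ is admissible for $(\rset,c)$ with $K=1/100$. Two applications of \eqref{eq:upper}, followed by \eqref{eq:lower}, give
\[
\ell(v)\le16n\,\ell(64K^2v/n^2)\le16n\,\ell(6Kv/n^2)\le96K\,\ell(v),
\]
which is false. With \eqref{eq:reduction}, this proves the first assertion. Assertion (3) follows from Lemma~\ref{lm:necessary} and \eqref{eq:reduction}.

Now assume \eqref{eq:Q}; the upper bound follows from the usual argument for strongly convex losses. There are $a,A>0$ such that $g(x)-ax^2/2$ is convex and $|g'(x)|\le A|x|$. For quadratic $g$ we can take $a=A$. Then $ax^2/2\le g(x)\le Ax^2/2$.

Let $\bm X$ be a real random variable with $\ave g(\bm X)<\infty$ and barycenter~$0$. The one-sided derivatives satisfy $\ave g'_-(\bm X)\le0\le\ave g'_+(\bm X)$, so some convex combination $\eta$ of them has $\ave\eta(\bm X)=0$. The function $y\mapsto\frac1n\sum_ig(\bm X_i-y)$ is $a$-strongly convex and has the subgradient $-\frac1n\sum_i\eta(\bm X_i)$ at~$0$. Its minimizer $\overline{\bm X}_n$ therefore satisfies $a|\overline{\bm X}_n|\le|\frac1n\sum_i\eta(\bm X_i)|$, and
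\[
\ave g(\overline{\bm X}_n)\le\frac A2\cdot\frac{A^2\ave\bm X^2}{a^2n}\le\Bigl(\frac Aa\Bigr)^3\frac{\ave g(\bm X)}n .
\]
Apply this to $\bm X=F_{\bm\mu}^{-1}(t)-F_{\nu^*}^{-1}(t)$ and integrate over~$t$. By \eqref{eq:quantile},
\[
\ave J(\overline{\bm\mu}_n,\nu^*)\le(A/a)^3\,V(P)/n .
\]
This proves the upper bounds. For quadratic~$g$, Theorem~\ref{thm:main} gives $r_n=1/n$, and (1) follows.

Finally, suppose that \eqref{eq:Q} holds and $\liminf nR_n(g)\le1$. By \eqref{eq:reduction}, $nr_n$ is bounded with lower limit at most~$1$. By Theorem~\ref{thm:main}, $\sqrt{g(x-y)}$ is a CAT(0) distance. In particular $g$ is even, and barycenters of two points lie on the geodesic joining them. For $x,y>0$, the point $0$ is a barycenter of $-x$ and $y$ by \eqref{eq:balance}. Hence $\sqrt{g(x+y)}=\sqrt{g(x)}+\sqrt{g(y)}$, and $g$ is a multiple of~$x^2$. This proves~(2).
\end{proof}

\begin{remark}
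Case (2) contains $x^2+1-\cos x$ and the expectile costs $\theta x_+^2+(1-\theta)x_-^2$ with $0<\theta<1$, $\theta\ne1/2$. Case (3) contains $|x|^p$ for $1<p\ne2$, as well as $x^2+x^4$ and $\sqrt{1+x^2}-1$. It also contains $x^2/2+1-\cos x$, although this function lies between $x^2/2$ and~$x^2$. All of these costs satisfy the growth condition of \cite{KS}.
\end{remark}

\section{The lower bound for a fixed distribution}\label{sec:fixed}

An individual law can do better than $1/n$. For $g(x)=x^4$ and a fixed law on two points, the empirical barycenter has risk $O(n^{-2})$. A random measure, however, can carry different unfavourable laws on different ranges of quantiles.

\begin{theorem}\label{thm:fixed}
For every $g$ as in Theorem~\ref{thm:line} there is a law $P$ on $\cP(\rset)$ with $V(P)<\infty$ whose empirical Fr\'echet barycenters satisfy
\[
\limsup_{n\to\infty}n\ave J(\overline{\bm\mu}_n,\nu^*)>0 .
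\]
\end{theorem}

\begin{proof}
For a law $Q$ on $\rset$ supported on at most two points, let $\overline{\bm X}_n$ be the empirical barycenter. Put
\[
e_n(Q)=\ave g(\overline{\bm X}_n-\bary(Q)),\quad
V_1(Q)=\max(1,V(Q)),\quad
\rho_n=\sup_Q\frac{e_n(Q)}{V_1(Q)} .
\]

Suppose first that $\limsup n\rho_n=\infty$. Choose $n_1<n_2<\dots$ and laws $Q_j$ with $n_je_{n_j}(Q_j)\ge4^jV_1(Q_j)$. Translate the $Q_j$ so that their supports lie in disjoint intervals of $(0,\infty)$, ordered from left to right. Let $\bm Y_j$ be independent with laws~$Q_j$, and put
\[
\theta_j=\frac{2^{-j}}{V_1(Q_j)},\qquad
\bm\mu=\Bigl(1-\sum_{j\ge1}\theta_j\Bigr)\delta_0+\sum_{j\ge1}\theta_j\delta_{\bm Y_j} .
\]
The quantile function of $\bm\mu$ equals $\bm Y_j$ on a nonrandom interval of length~$\theta_j$. Hence $V(P)=\sum_j\theta_jV(Q_j)\le1$, and by \eqref{eq:quantile}
\[
n_j\ave J(\overline{\bm\mu}_{n_j},\nu^*)\ge n_j\theta_je_{n_j}(Q_j)\ge2^j .
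\]

Suppose now that $\rho_n\le K/n$ for some $K>0$ and all large~$n$. The empirical barycenter of $(x,\dots,x)$ is~$x$. So the proofs of Lemmas \ref{lm:two} and~\ref{lm:rare} apply to laws on two points, with $\max(1,V)$ in place of~$V$. The proof of Lemma~\ref{lm:scales} then gives \eqref{eq:upper} for $v\ge1$ and \eqref{eq:slopes} for $v\ge n$.

Take $v=n$. By \eqref{eq:upper}, $\ell(n)\le C\sqrt n$. Since $|g'(r)|\ge n/\ell(n)$ when $g(r)=n$, \eqref{eq:slopes} shows that both solutions of $g(s)=6K/n$ satisfy $|g'(s)|\ge1/(C\sqrt n)$. This holds for all large~$n$, so by monotonicity $|g'(x)|\ge\sqrt{g(x)}/C$ near~$0$. Integrating, we get $g(x)\ge x^2/C$ near~$0$.

The function $z(t)=\bary((1-t)\delta_0+t\delta_1)$ is continuous and nondecreasing, with $z(0)=0$ and $z(1)=1$. Choose $0<t_0<t_1<1$ with $z(t_0)-t_0/2<z(t_1)-t_1/2$, and let $t$ minimize $z(t)-t/2$ on $[t_0,t_1]$. Then $t<t_1$, so $z(t+h)\ge z(t)+h/2$ for small $h>0$. Under $Q=(1-t)\delta_0+t\delta_1$, the frequency of the value $1$ exceeds $t+1/\sqrt n$ with a probability that has a positive limit. On this event $g(\overline{\bm X}_n-z(t))\ge1/(Cn)$ for large~$n$. Thus $\liminf ne_n(Q)>0$, and we take $\bm\mu=\delta_{\bm X}$ with $\bm X$ of law~$Q$.
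\end{proof}

\appendix

\section*{Appendix: Proof of the maximum principle}

\begin{proof}[Proof of Lemma~\ref{lm:max}]
Put $\Psi(p)=(p_1p_2p_3)^{2/5}$. Direct differentiation and the inequality $\sum_i1/p_i\ge9$ give
\[
\Delta_p\Psi(p)=-\frac6{25}\Bigl(1+\sum_i\frac1{p_i}\Bigr)\Psi(p)\le-\frac{12}5\,\Psi(p).
\]
The largest weight is at least $1/3$, so $\min_ip_i\le(3p_1p_2p_3)^{1/2}$. The positive part of $F/\Psi$ therefore tends to zero at the boundary of the triangle.

Suppose that $F$ is positive somewhere. Then $F/\Psi$ attains a positive maximum $\theta$ at an interior point~$q$. The function $G=F-\theta\Psi$ satisfies $G\le0=G(q)$, and for a.e.~$p$
\[
\Delta_pG(p)\ge-2G(p)+\tfrac25\,\theta\,\Psi(p).
\]
The right-hand side is continuous and positive at~$q$. The second derivatives of $G$ are essentially bounded near~$q$, so we may freeze the coefficients: $\Delta_qG\ge\delta$ a.e.\ near~$q$, for some $\delta>0$. By \eqref{eq:mean}, $G$ then has a positive weighted average over a small ball centred at~$q$. This contradicts $G\le0$.
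\end{proof}

\end{document}
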